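# Ranks, Entropy and the Inadmissibility of the Average Treatment Effect for Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Carrying the result of a trial to a new population requires conditional exchangeability, which no available data can confirm. Miao, Zhao and Kang (2025) proposed choosing an estimand with small sensitivity to local violations (small SLOPE), and found that the choice between the mean and the median depends on the outcome distribution. We show that the mean can be improved on without knowing that distribution. To every law-invariant sensitivity model we attach a maximum-entropy law and use its quantiles as rank scores. Suppose treatment shifts the conditional outcome distribution in the source. Then the resulting rank effect equals the average treatment effect (ATE) under exchangeability, and its SLOPE never exceeds that of the ATE. The inequality is strict outside one location-scale family, and no other scores have this property. The two SLOPEs are separated by a constant times the exponentiated conditional entropy, which gives a comparison of source populations that is free of the sensitivity model. For the marginal sensitivity model we also prove a bound for arbitrary treatment effects and violations of any size. We show that exact dominance is impossible in that generality.

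## 1 Introduction

### 1.1 Background and Overview

A trial run in a source population $P$ is often used to learn about a target population $Q$ in which only covariates $X$ are recorded. The usual justification is conditional exchangeability: given $X$, the potential outcomes have the same laws in both populations.

Miao, Zhao and Kang (2025) treat robustness to failures of this assumption as a property of the study design, including the estimand. Their measure, SLOPE, is the rate at which the estimand moves as the violation grows from zero. Under exponential tilting, the SLOPE of the mean is the average conditional variance, and the SLOPE of the median can be larger or smaller. They also observe that design recommendations can change with the sensitivity model.

This leaves two questions. Is there an estimand that is more robust than the mean *whatever* the outcome distribution? And is there a summary of a source population that does not depend on the sensitivity model?

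We answer both for additive designs, in which the two arms have a common error distribution $F_x$ at each covariate value $x$. Every law-invariant sensitivity model determines a log-concave law $\nu$ and a constant $c$. The rank effect whose scores are the quantiles of $\nu$ satisfies

$$
\mathrm{SLOPE}(\text{rank effect})\ \le\ c\,\mathrm E_{Q_X}\big[e^{h(F_X)}\big]\ \le\ \mathrm{SLOPE}(\text{ATE}),
\tag{1}
$$

where $h$ is differential entropy. Neither the scores nor $c$ depend on the design. The second inequality is strict unless the errors have the shape of $\nu$, so the ATE is inadmissible for the SLOPE criterion in every such model. For Tan's marginal sensitivity model, $\nu$ is the Laplace law.

Three points help to interpret (1).

First, the rank effect responds fully to a real effect. It equals $\delta$ whenever treatment shifts the outcome distribution by $\delta$, and it always lies between the smallest and largest quantile treatment effects.

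Second, the scores are forced. Every other rank effect is more sensitive than the ATE for some error distribution, and we compute its exact worst case. Under the marginal sensitivity model, the worst-case ratio is $9/8$ for the Hodges–Lehmann effect and infinite for the difference of medians.

Third, the guarantee degrades continuously when additivity fails. Under the marginal sensitivity model, a variant of the rank effect loses at most the inverse squared Hellinger affinity between the aligned arms. Some loss is unavoidable.

### 1.2 Prior Works

The closest earlier result is the theorem of Chernoff and Savage (1958) that normal scores are asymptotically at least as efficient as the $t$-test. For Kullback–Leibler and $\chi^2$ models, local sensitivity is a multiple of a standard deviation, and the outer inequality in (1) is their inequality in another guise. We claim no novelty for that case.

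Our convexity step descends from Gastwirth and Wolff (1968); see Paindaveine (2004) for extensions. Those results concern sampling variance. To our knowledge, it was not known that the phenomenon holds for worst-case hidden bias in every law-invariant model. Our worst-case ratios are the analogues of the bound $0.864$ of Hodges and Lehmann (1956).

We find the scores through the first-order condition for a log-optimal portfolio (Bell and Cover, 1980). For $L^s$ norms, the second inequality in (1) is a classical moment–entropy inequality (see Lutwak, Yang and Zhang, 2005).

Local worst-case bias is a standard tool in robust statistics (Hampel, 1974; Rieder, 1994) and robust optimization (Lam, 2016; Gotoh, Kim and Lim, 2020; Namkoong, 2026). Bickel and Lehmann (1975) compared location functionals uniformly over distributions by their efficiency.

Work on design sensitivity shows that the choice of test matters for hidden bias, and that emphasizing extreme observations can help (Rosenbaum, 2004, 2010; Huang, Soriano and Pimentel, 2023). Howard and Pimentel (2021) adapt the test to the data. Our scores are fixed in advance.

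### 1.3 Organization of Paper and Notation

Section 2 gives the setup and Section 3 the main theorem. Section 4 treats uniqueness, entropy and estimation. Section 5 drops additivity and locality, and Section 6 concludes. Proofs are in the Appendix.

We identify a distribution $F$ with its c.d.f. and write $q_F$ for its quantile function. If $F$ has density $f$, put $I_F=f\circ q_F$, so that $h(F)=-\int_0^1\log I_F$. Let $m(p)=\min(p,1-p)$ and
$$
M(F)=\int_{\mathbb R} m(F(y))\,dy ,
$$
which is the mean absolute deviation from the median. Unless indicated otherwise, integrals and norms $\|\cdot\|_r$ are over $(0,1)$.

A *weight* is a probability density $W$ on $(0,1)$. For continuous $F$, let $W\cdot F$ be the law with density $W(F(y))$ with respect to $F$. Every law absolutely continuous with respect to $F$ has this form.

## 2 Setup

### 2.1 Goal in Generalization and Key Assumptions

Let $F_{a,x}$ and $G_{a,x}$ be the laws of the potential outcome $Y(a)$, $a\in\{0,1\}$, given $X=x$ in the source and in the target. We assume $Q_X\ll P_X$, so the trial identifies $F_{a,x}$ on the target's covariates. Conditional exchangeability says that $G_{a,x}=F_{a,x}$.

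An *effect measure* is a real functional $T(G_1,G_0)$. Its target estimand is
$$
\psi_T(G)=\mathrm E_{Q_X}\big[T(G_{1,X},G_{0,X})\big].
$$
The difference of means gives the ATE. Call $T$ *calibrated* if $T(G(\cdot-\delta),G)=\delta$ for all $G$ and $\delta$.

**Assumption 1 (Additive Design).** For $Q_X$-almost every $x$, we have $F_{0,x}=F_x$ and $F_{1,x}=F_x(\cdot-\delta(x))$, where $F_x$ has a density. Both $|\delta(X)|$ and $M(F_X)$ are $Q_X$-integrable.

The effect $\delta(x)$ and the shape of $F_x$ may vary freely with $x$. The assumption concerns only the observable marginal laws in the source. It restricts neither the joint law of $(Y(0),Y(1))$ nor the target. Under Assumption 1 and exchangeability, every calibrated estimand equals the ATE.

### 2.2 Models for Sensitivity Analysis of Conditional Exchangeability

**Definition 1 (Law-Invariant Sensitivity Model).** A sensitivity model assigns to each small $\gamma>0$ a nonempty set $\mathcal W_\gamma$ of pairs of weights $(W_1,W_0)$ such that:

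1. $\mathcal W_\gamma$ is closed under swapping the two weights, and under replacing either one by a weight with the same distribution;
2. $\int W_a\log W_a\le\kappa^2\gamma^2$ for $a=0,1$, where $\kappa$ is a constant;
3. $\limsup_{\gamma\downarrow0}\gamma^{-1}\sup_{\mathcal W_\gamma}\|W_1-1\|_1>0$.

The model permits the targets $G_{a,x}=W_{a,x}\cdot F_{a,x}$ with $(W_{1,x},W_{0,x})\in\mathcal W_\gamma$ chosen measurably in $x$.

Condition 1 says that the model limits the size of the likelihood ratios but not where they are large. Conditions 2 and 3 fix the scale of $\gamma$.

**Definition 2 (SLOPE).** Let $B_T(\gamma)$ be the supremum of $|\psi_T(G)-\psi_T(F)|$ over permitted targets, with $B_T(\gamma)=\infty$ if some $\psi_T(G)$ is undefined. Set
$$
\mathrm{SLOPE}(T)=\limsup_{\gamma\downarrow0}B_T(\gamma)/\gamma .
$$

This is the two-sided form of the set-identified SLOPE of Miao, Zhao and Kang. When we speak of a *single stratum*, $X$ is constant.

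The *displacement* of a pair in $\mathcal W_\gamma$ is
$$
V(p)=\gamma^{-1}\int_p^1(W_1-W_0).
$$
Call a pair *sorted* if $W_1$ is nondecreasing and $W_0$ is nonincreasing. Let $\mathcal C\subset C[0,1]$ be the closed convex hull of all uniform limits of displacements of sorted pairs along sequences $\gamma_n\downarrow0$.

**Lemma 1 (Local Form of a Model).** *Every sequence of displacements with $\gamma_n\downarrow0$ has a uniformly convergent subsequence, whose limit is at most some member of $\mathcal C$. The set $\mathcal C$ is compact, is invariant under $p\mapsto1-p$, and contains a nonzero function. Its members are concave and satisfy $0\le V\le4\kappa\sqrt m$.*

For nondecreasing $g$ on $(0,1)$, define
$$
N(g)=\sup_{V\in\mathcal C}\int V\,dg .
$$
For bounded $g$, this equals $\limsup_{\gamma\downarrow0}\sup_{\mathcal W_\gamma}\gamma^{-1}\int g\,(W_1-W_0)$.

## 3 The Maximum-Entropy Rank Effect

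### 3.1 Definition and Basic Properties

A *score* is a nonconstant nondecreasing function $J$ on $(0,1)$ with $\int\sqrt m\,dJ<\infty$. For continuous $G_1,G_0$ and $\theta\in\mathbb R$, let
$$
H_\theta(y)=\tfrac12\{G_0(y)+G_1(y+\theta)\}.
$$
For $u\in(0,1)$, let $y_u$ be the smallest solution of $H_\theta(y)=u$, and set
$$
D_\theta(u)=G_0(y_u)-G_1(y_u+\theta),\qquad S(\theta)=\int D_\theta\,dJ .
$$
Integration by parts shows that $S(\theta)$ is the difference between the arms' average pooled rank scores after $\theta$ is subtracted from the treated outcomes.

We have $D_\theta(u)=2\{G_0(y_u)-u\}$. Hence $D_\theta$ increases when $G_1$ becomes stochastically larger, and decreases in $\theta$. It tends to $\mp2m$ as $\theta\to\pm\infty$.

**Definition 3 (Rank Effect).** $T_J(G_1,G_0)$ is the midpoint of $\sup\{\theta:S(\theta)>0\}$ and $\inf\{\theta:S(\theta)<0\}$.

This is the population form of the estimator of Hodges and Lehmann (1963). It changes sign when the arms are swapped, increases by $\delta$ when $G_1$ is shifted by $\delta$, and is stochastically increasing in $G_1$. Therefore it is calibrated and lies between the infimum and supremum of $q_{G_1}-q_{G_0}$.

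**Proposition 1 (SLOPEs in a Single Stratum).** *Consider an additive design with error distribution $F$, and let $A=\int I_F\,dJ\in[0,\infty]$.*

*(a) $\mathrm{SLOPE}(\mathrm{ATE})\ge N(q_F)$, with equality if $F$ has a moment generating function that is finite near zero.*

*(b) If $J$ is locally absolutely continuous, then $\mathrm{SLOPE}(T_J)\le N(J)/A$.*

*(c) If $F$ has a positive density with finite Fisher information, then $\mathrm{SLOPE}(T_J)=N(J)/A$ for every score $J$.*

### 3.2 Main Result

**Theorem 1 (Inadmissibility of the ATE).** *Fix a law-invariant sensitivity model. The function $V\mapsto\int\log V$ has a unique maximizer $V^*$ on $\mathcal C$. Put*
$$
J^*(u)=\int_{1/2}^u\frac{dp}{V^*(p)},\qquad c=\exp\int\log V^*,
$$
*and let $\nu$ be the law with quantile function $J^*$.*

*(i) $J^*$ is a score, and $\nu$ is symmetric and log-concave. Up to translation, $\nu$ is the unique law of maximum entropy subject to $N(q_\nu)\le1$, and $c=e^{-h(\nu)}$.*

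*(ii) For every design satisfying Assumption 1,*
$$
\mathrm{SLOPE}(T_{J^*})\ \le\ c\,\mathrm E_{Q_X}\big[e^{h(F_X)}\big]\ \le\ \mathrm{SLOPE}(\mathrm{ATE}).
$$

*(iii) The middle term is finite. The second inequality is strict unless $F_x$ is a location-scale transform of $\nu$ for $Q_X$-almost every $x$.*

The mechanism is as follows. Under the displacement $V^*$, the $p$th quantile treatment effect moves at rate $V^*(p)/I_F(p)$. The ATE moves at the arithmetic mean of these rates, and the rank effect moves at their harmonic mean. Their geometric mean is $c\,e^{h(F)}$. The choice of $V^*$ ensures that no other permitted violation moves the rank effect faster.

### 3.3 Example: Standard Sensitivity Models

In each model below, the same constraint is imposed separately on $W_1$ and $W_0$. The values of $N$ follow from Hölder duality and the usual expansion of the Kullback–Leibler divergence. The law $\nu$ then follows from Theorem 1(i) and the classical maximum-entropy laws under a moment constraint.

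| Model | Constraint | $N(g)$ | Shape of $\nu$ |
|---|---|---|---|
| Marginal (Tan, 2006) | $e^{-\gamma}\le W\le e^\gamma$ | $2\min_t\lVert g-t\rVert_1$ | Laplace |
| Bounded ratio (Rosenbaum, 1987; Aronow and Lee, 2013) | $\sup W\le e^\gamma\inf W$ | $\lVert g-\int g\rVert_1$ | Laplace |
| Kullback–Leibler | $\int W\log W\le\gamma^2/2$ | $2\lVert g-\int g\rVert_2$ | normal |
| $L^r$, $2\le r<\infty$, $s=r/(r-1)$ | $\lVert W-1\rVert_r\le\gamma$ | $2\min_t\lVert g-t\rVert_s$ | $\exp(-\lvert y\rvert^s)$ |

For the marginal sensitivity model (MSM), $V^*=2m$ and $c=1/e$, and the SLOPE of the ATE in one stratum is $2M(F)$. The gain from ranks can be large.

- For uniform or exponential errors, $A=\infty$, so the rank effect has **zero** SLOPE.
- For an equal mixture of two unit-variance normals at distance $s$, the ATE has SLOPE at least $s$. The SLOPE of the rank effect stays bounded as $s\to\infty$.
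- For normal errors, numerical integration gives a reduction of about 10%.

The MSM treats source and target symmetrically, which gives Theorem 1 a second reading. Suppose the *target* is additive and the source is a biased version of it. Then the rank effect computed from the source has smaller local worst-case bias for the *target ATE itself* than the usual formula based on means.

### 3.4 Example: The Mean of a Single Outcome

Miao, Zhao and Kang mainly study one outcome $O$. Let $G^-$ be the law of $-O$ when $O\sim G$, and call $\frac12T_J(G,G^-)$ the *rank center* of $G$. It equals the mean when $G$ is symmetric. As before, we average it over $Q_X$.

**Corollary 1 (Inadmissibility of the Mean).** *Suppose the source law $F_x$ of $O$ given $X=x$ has a symmetric density, and that its center and $M(F_x)$ are $Q_X$-integrable.*

*(a) Let $\mathcal W_\gamma=\mathcal U_\gamma\times\mathcal U_\gamma$, and permit the targets $W_x\cdot F_x$ with $W_x\in\mathcal U_\gamma$. With scores $J^*$,*
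$$
\mathrm{SLOPE}(\text{rank center})\le\tfrac c2\,\mathrm E_{Q_X}\big[e^{h(F_X)}\big]\le\mathrm{SLOPE}(\text{mean}).
$$

*(b) Suppose $X$ takes finitely many values, and each $F_x$ has variance $\sigma^2(x)$ and a moment generating function that is finite near zero. Under the tilting model $dG_x/dF_x\propto e^{\gamma o}$, normal scores give*
$$
\mathrm{SLOPE}(\text{rank center})\le\frac{\mathrm E_{Q_X}\big[\sigma(X)e^{h(F_X)}\big]}{\sqrt{2\pi e}}\le\mathrm E_{Q_X}[\sigma^2(X)].
$$

The last quantity is the SLOPE of the mean in Theorem 1 of Miao, Zhao and Kang.

## 4 Further Insights and Results

### 4.1 No Other Scores Dominate the ATE

For a score $J$, let $R(J)$ be the supremum of $\mathrm{SLOPE}(T_J)/\mathrm{SLOPE}(\mathrm{ATE})$ over single-stratum additive designs. Here $F$ ranges over laws with a positive density, finite Fisher information and a moment generating function that is finite near zero. Write $J'$ for the almost-everywhere derivative of $J$.

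**Theorem 2 (Exact Worst Case and Uniqueness).** *In every law-invariant model,*
$$
R(J)=\frac{N(J)}{\max_{V\in\mathcal C}\big(\int\sqrt{VJ'}\,\big)^2}.
$$
*Moreover $R(J)\ge1$, with equality if and only if $J=a+bJ^*$ for some $a\in\mathbb R$ and $b>0$.*

Under the MSM, $2m$ is the largest member of $\mathcal C$. The Wilcoxon score $J(u)=u$ therefore has $R=(1/2)/(4/9)=9/8$. The difference of medians corresponds to a step function, so $R=\infty$ in every model.

### 4.2 Entropy as a Model-Free Summary of a Design

Rescaling $\gamma$ multiplies SLOPE and $c$ by the same factor. Thus $\mathrm{SLOPE}/c$ has the units of the outcome and can be compared across models. The next result shows that $e^{h(F)}$ is the best guarantee on this scale that holds for all models.

**Theorem 3 (Minimax Identity).** *Let $F$ have a positive, symmetric, log-concave density, and suppose $\mathrm{KL}(F(\cdot-t)\,\|\,F)=O(t^2)$ as $t\to0$. In the single-stratum additive design with errors $F$,*
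$$
\max_{\text{models}}\ \min_{T\text{ calibrated}}\frac{\mathrm{SLOPE}(T)}{c}
\;=\;e^{h(F)}\;=\;
\min_{\text{models}}\frac{\mathrm{SLOPE}(\mathrm{ATE})}{c}.
$$

The minimum on the left is over all calibrated functionals, including those tailored to $F$. Entropy and variance can rank sources differently. For example, Laplace errors with variance $1.1$ have smaller entropy than normal errors with variance $1$.

### 4.3 Estimation

A reported interval reflects both bias and sampling error. Consider one stratum with $n$ units per arm, under the MSM with $\gamma=t/\sqrt n$, and let $z$ be a normal critical value.

For an odd score and errors with finite Fisher information, the rank estimator has asymptotic variance $2\|J\|_2^2/(nA^2)$ (Hodges and Lehmann, 1963; Hájek and Šidák, 1967). Define the first-order half-length of an interval as $\gamma\cdot\mathrm{SLOPE}+z\cdot(\text{standard error})$. With $a=2t$ and $b=\sqrt2z$, the two sides below are $\sqrt n$ times this half-length for the rank estimator and for the difference in means.

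**Corollary 2 (Bias and Precision Together).** *Let $a,b\ge0$ with $a+b>0$. There is $\lambda\ge0$ such that the quantile function $J$ of the density proportional to $\exp(-a|y|-\lambda y^2/2)$ satisfies*
$$
\frac{a\|J\|_1+b\|J\|_2}{\int I_F\,dJ}\le aM(F)+b\,\sigma(F)
$$
*for every $F$ with a density and finite standard deviation $\sigma(F)$.*

The case $a=0$ is the Chernoff–Savage inequality.

## 5 Extending to Non-Additive Designs and Large Violations

Throughout this section there is a single stratum and the model is the MSM, now for all $\gamma>0$.

### 5.1 A Bound for Every Design

Let $(U_0,U_1)$ have density proportional to $1/\{m(u_0)+m(u_1)\}$ on the unit square. Define $T^\dagger(G_1,G_0)$ as the midpoint of the set of medians of
$$
q_{G_1}(U_1)-q_{G_0}(U_0).
$$
This is a Hodges–Lehmann effect that gives more weight to pairs of extreme ranks. It is calibrated because $(U_0,U_1)$ is exchangeable. It is stochastically increasing in $G_1$ and decreasing in $G_0$.

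**Theorem 4 (Arbitrary Arms and Arbitrary $\gamma$).** *Let $F_0,F_1$ be any distributions with densities $f_0,f_1$ and finite means, and put*
$$
\rho(\theta)=\int_{\mathbb R}\sqrt{f_0(y)f_1(y+\theta)}\,dy .
$$
*Then $\mathrm{SLOPE}(\mathrm{ATE})=M(F_0)+M(F_1)$. For every $\gamma>0$ and every permitted target,*
$$
\left|\int_{T^\dagger(F_1,F_0)}^{T^\dagger(G_1,G_0)}\rho(\theta)^2\,d\theta\right|
\le2\log\Big(\frac{1+e^\gamma}2\Big)\,\mathrm{SLOPE}(\mathrm{ATE}).
$$
*In particular, if $\rho_0=\rho(T^\dagger(F_1,F_0))$ is positive, then*
$$
\mathrm{SLOPE}(T^\dagger)\le\mathrm{SLOPE}(\mathrm{ATE})/\rho_0^2 .
$$

Additive designs have $\rho_0=1$. In general, $2(1-\rho_0)$ is the squared Hellinger distance between the aligned arms, so the possible loss is of second order in the departure from additivity. For normal arms whose standard deviations differ by a factor of $1.5$, we get $1/\rho_0^2=13/12$.

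### 5.2 What Cannot Be Improved

**Theorem 5 (Limits of Dominance).** *Let $T$ be an effect measure on pairs of compactly supported distributions with densities.*

*(a) Suppose $T(G_1,G_0)\to b-a$ whenever $G_1$ and $G_0$ converge weakly to point masses at $b$ and $a$, with supports in a fixed compact set. If $\mathrm{SLOPE}(T)\le\mathrm{SLOPE}(\mathrm{ATE})$ at every pair, additive or not, then $T$ is the ATE.*

*(b) Suppose $T$ is calibrated and increases by $\delta$ when $G_1$ is shifted by $\delta$. If $B_T(\gamma)\le B_{\mathrm{ATE}}(\gamma)$ for every additive design and every $\gamma>0$, then $T$ equals the ATE at each pair where $T$ is continuous in total variation.*

Thus exact dominance as in Theorem 1 extends neither to all designs nor to all sizes of violation at once.

## 6 Discussion

The results suggest three pieces of advice for continuous outcomes.

1. If the arms have similar conditional shapes, or the outcome is conditionally symmetric, report a rank effect or rank center with the scores of the chosen sensitivity model. Under the MSM these are Laplace quantiles.
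2. To compare sources or outcome indices without committing to a model, use $\mathrm E_{Q_X}[e^{h(F_X)}]$. It bounds $\mathrm{SLOPE}/c$ for the rank effect in every law-invariant model.
3. Do not regard the difference of medians as safe against hidden differences between populations. Its worst-case loss relative to the ATE is unbounded.

There are limitations. The rank effect and the ATE can differ in a non-additive target, and the ATE remains the relevant quantity when total benefit is what matters. Scores tailored to a known error distribution can do better than $J^*$. We have proved Theorems 4 and 5 only for the MSM, and have not studied estimation with continuous covariates.

# Appendix

The Hellinger distance between two laws is the $L^2$ distance between the square roots of their densities. If it equals $\eta$, Cauchy–Schwarz gives, for every event $E$,
$$
|G_1(E)-G_0(E)|\le\eta\big(\sqrt{G_1(E)}+\sqrt{G_0(E)}\big)\le\eta\sqrt{2\{G_1(E)+G_0(E)\}}.
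\tag{2}
$$
In an additive stratum we take $\delta=0$, as shift equivariance allows.

## A Proofs for the Derivation of the SLOPE

### A.1 Proof of Lemma 1

The inequality $-\log s\ge1-s$ gives
$$
\|\sqrt W-1\|_2^2\le\int W\log W\le\kappa^2\gamma^2 .
$$
So $W\cdot F$ is within $\kappa\gamma$ of $F$ in both Hellinger distance and total variation.

Put $v_W(p)=\gamma^{-1}\int_p^1(W-1)$. Since $W-1=2(\sqrt W-1)+(\sqrt W-1)^2$,
$$
|v_W(p)-v_W(p')|\le2\kappa|p-p'|^{1/2}+\kappa^2\gamma .
\tag{3}
$$
A displacement equals $v_{W_1}-v_{W_0}$ and vanishes at $0$ and $1$. By (3) and Arzelà–Ascoli, subsequences converge uniformly as $\gamma_n\downarrow0$, and the limits are $\frac12$-Hölder with constant $4\kappa$.

Sorting a pair keeps it in $\mathcal W_\gamma$ and increases its displacement pointwise. A sorted displacement is concave and nonnegative. Its maximum is at least $\|W_1-1\|_1/(2\gamma)$, so condition 3 of Definition 1 provides a nonzero limit. The sorted pair $(W_0(1-\cdot),W_1(1-\cdot))$ has displacement $V(1-\cdot)$.

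Concavity, the Hölder bound and reflection invariance pass to the closed convex hull, which is therefore compact. ∎

### A.2 Proof of Proposition 1

**Part (a).** Write $q=q_F$. A pair with displacement $V$ changes the ATE by $\gamma\int V\,dq$. Sorted displacements are nonnegative, so Fatou's lemma gives $\mathrm{SLOPE}(\mathrm{ATE})\ge\int V\,dq$ for each of their limits. By linearity and Fatou's lemma again, the inequality extends to all $V\in\mathcal C$.

For the reverse inequality, write $q=g+r$, where $g$ is $q$ clipped to $[-K,K]$. By Lemma 1, $g$ contributes at most $N(g)\le N(q)$ to the SLOPE. The variational formula for relative entropy gives, for $\lambda>0$,
$$
\pm\int r\,(W-1)\le\lambda^{-1}\Big\{\kappa^2\gamma^2+\log\int e^{\pm\lambda(r-\int r)}\Big\}.
$$
With $\lambda=\gamma/\epsilon$, the right side is $\gamma\{\epsilon\kappa^2+\mathrm{Var}(r)/(2\epsilon)+o(1)\}$. Let $K\to\infty$ and then $\epsilon\to0$.

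**A bound on $D_\theta$.** Let $G_a=W_a\cdot F$, $\theta>0$ and $y=y_u$. For $u\le\frac12$, write
$$
D_\theta(u)=\{G_0(y)-G_1(y)\}-\{G_1(y+\theta)-G_1(y)\},
$$
and note that $G_0(y)+G_1(y)\le2u$. For $u>\frac12$, write
$$
D_\theta(u)=\{G_0(y+\theta)-G_1(y+\theta)\}-\{G_0(y+\theta)-G_0(y)\},
$$
and note that the two upper tail probabilities at $y+\theta$ sum to at most $2(1-u)$.

Let $L(u)\ge0$ denote the second bracket in each case. Applying (2) with $\eta\le2\kappa\gamma$ gives
$$
D_\theta(u)\le4\kappa\gamma\sqrt{m(u)}-L(u).
\tag{4}
$$

**An expansion.** Take $\gamma_n\downarrow0$, pairs whose displacements converge to $V$, and $\theta_n=t\gamma_n$ with $t>0$. Write $H_n$, $y_n(u)$, $D_n$ and $S_n$ for the corresponding objects at $\theta_n$.

Since $F$ has a density, $H_n\to F$ in total variation. Hence $F(y_n(u))$ and $F(y_n(u)+\theta_n)$ both tend to $u$. Using $G_a=F-\gamma_nv_{W_a}\circ F$ and (3), we obtain
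$$
\frac{D_n(u)}{\gamma_n}=V(u)-t\,\Delta_n(y_n(u))+o(1),
\qquad
\Delta_n(y)=\frac{F(y+\theta_n)-F(y)}{\theta_n}.
\tag{5}
$$

**Part (b).** We claim that $\Delta_n(y_n(U))\to I_F(U)$ in probability, where $U$ is uniform.

First, $\Delta_n\to f$ in $L^1(\mathbb R)$, hence in $F$-probability. The law of $y_n(U)$ is $H_n$, which tends to $F$ in total variation. So $\Delta_n(y_n(U))-f(y_n(U))\to0$ in probability.

Next, $y_n(U)\to q(U)$ almost surely. By Lusin's theorem, $f$ agrees with a continuous function outside a set of arbitrarily small $F$-probability. Convergence in total variation then gives $f(y_n(U))\to f(q(U))$ in probability, which proves the claim.

Now let $t>N(J)/A$, and suppose $S_n\ge0$ along some sequence of pairs with $\gamma_n\downarrow0$. Pass to a subsequence on which the displacements converge and the claim holds almost surely. The measure $dJ$ is absolutely continuous, so (4), (5) and the reverse Fatou lemma give
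$$
\limsup_n S_n/\gamma_n\le\int V\,dJ-tA\le N(J)-tA<0 .
$$
This is a contradiction. Thus, for small $\gamma$, every permitted pair has $S(t\gamma)<0$ and hence $T_J\le t\gamma$. Swapping the arms gives $T_J\ge-t\gamma$.

**Part (c).** Now $f$ is continuous and positive, so $\Delta_n(y_n(u))\to I_F(u)$ for every $u$.

Finite Fisher information makes the Hellinger distance between $F$ and $F(\cdot+\theta)$ of order $\theta$. The distance between $G_0$ and $G_1(\cdot+\theta_n)$ is therefore $O(\gamma_n)$, and (2) gives $|D_n|\le C\gamma_n\sqrt m$.

By dominated convergence, $S_n/\gamma_n\to\int V\,dJ-tA$ for any score $J$. The upper bound follows as in (b).

The map $V\mapsto\int V\,dJ$ is linear and continuous on $\mathcal C$. So for $0<t<N(J)/A$, some limit $V$ of sorted displacements has $\int V\,dJ>tA$. Along the corresponding sequence, eventually $S_n>0$ and $T_J\ge t\gamma_n$. ∎

### A.3 A Uniform Bound

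The next lemma lets us average over covariates with no further regularity conditions.

**Lemma 2.** *Let $J$ be a locally absolutely continuous score with $J'\ge j>0$. There is a constant $C$, depending only on $J$ and the model, such that $B_{T_J}(\gamma)\le C\gamma M(F)$ for all $\gamma\le1/C$ and every single-stratum additive design.*

*Proof.* Let $\varepsilon,\varepsilon'$ be independent with law $F$, and let $0<\theta\le M=M(F)$. We use three facts: $G_a$ is within $\kappa\gamma$ of $F$ in total variation, $y_U$ has law $H_\theta$, and $H_\theta\ge G_0/2$ as measures. They give
$$
\int L\ge\int_{\mathbb R}\{F(y+\theta)-F(y)\}\,dH_\theta(y)-\kappa\gamma
\ge\tfrac14\Pr(|\varepsilon-\varepsilon'|\le\theta)-2\kappa\gamma .
$$

The interval of radius $2M$ around a median has probability at least $\frac12$. Split it into at most $5M/\theta$ cells of length at most $\theta$. By Cauchy–Schwarz, $\varepsilon$ and $\varepsilon'$ fall in the same cell with probability at least $\theta/(20M)$. Hence, by (4),
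$$
S(\theta)\le\Big(4\kappa\int\sqrt m\,dJ+2j\kappa\Big)\gamma-\frac{j\theta}{80M}.
$$
For $C$ large enough, this is negative at $\theta=C\gamma M$. Swapping the arms completes the proof. ∎

## B Proof of Theorem 1 and Corollary 1

### B.1 Proof of Theorem 1

**Step 1: the score.** A nonzero $V\in\mathcal C$ is concave, so $V\ge(\max V)\,m$ and $\int\log V$ is finite. The map $V\mapsto\int\log V$ is upper semicontinuous by the reverse Fatou lemma, and it is strictly concave where finite. It therefore has a unique maximizer $V^*$ on the compact convex set $\mathcal C$. Uniqueness gives $V^*(p)=V^*(1-p)$.

For $V\in\mathcal C$ and $0<\epsilon\le\frac12$, optimality gives
$$
\int\epsilon^{-1}\log\{1+\epsilon(V/V^*-1)\}\le0 .
$$
The integrand is at least $-2\log2$, and it increases to $V/V^*-1$ as $\epsilon\downarrow0$. By monotone convergence,
$$
\int V/V^*\le1\quad\text{for all }V\in\mathcal C .
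\tag{6}
$$
Taking $V=V^*$ shows that $N(J^*)=1$.

Since $(\max V^*)\,m\le V^*\le\max V^*$, the function $J^*$ is a score and satisfies the hypothesis of Lemma 2. The law $\nu$ is symmetric and has $I_\nu=V^*$, so $h(\nu)=-\log c$. The derivative of its log-density at $J^*(u)$ is $(V^*)'(u)$, which is nonincreasing. Hence $\nu$ is log-concave.

**Step 2: one stratum.** Let $F$ have density $f$ and finite mean, so that $h(F)\in[-\infty,\infty)$. Put $r=V^*/I_F$, which is positive and finite almost everywhere. Then
$$
A=\int I_F\,dJ^*=\int\frac1r,\qquad \exp\int\log r=c\,e^{h(F)} .
$$
Also,
$$
\int V^*dq_F=\int_{\mathbb R}V^*(F(y))\,dy\ge\int_{\{f>0\}}V^*(F(y))\,dy=\int r .
$$
Two applications of Jensen's inequality give
$$
\frac1A\le c\,e^{h(F)}\le\int r\le\int V^*dq_F\le N(q_F).
\tag{7}
$$

Suppose $c\,e^{h(F)}=\int V^*dq_F$. Then $r$ is constant and $f>0$ almost everywhere on $\{0<F<1\}$. So $q_F$ is locally absolutely continuous with $q_F'=r/V^*$, which means that $F$ is a location-scale transform of $\nu$.

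A finite value of $N(q_F)$ implies a finite mean, because $V^*\ge(\max V^*)\,m$. Thus (7) and its equality case show that $N(q_F)\le1$ implies $h(F)\le h(\nu)$, with equality only for translates of $\nu$. This proves (i).

**Step 3: covariates.** Take any $\gamma_n\downarrow0$ and any permitted targets. By Lemma 2, for large $n$,
$$
|T_{J^*}(G_{1,x},G_{0,x})-\delta(x)|/\gamma_n\le C\,M(F_x),
$$
and the right side is integrable. By Proposition 1(b) and (7), the upper limit of the left side is at most $c\,e^{h(F_x)}$. The reverse Fatou lemma gives the first inequality of (ii).

For the second inequality, use one sorted pair in all strata. If its displacement is $V$, the ATE changes by $\gamma\,\mathrm E_{Q_X}\int V\,dq_{F_X}$. Arguing as in Proposition 1(a),
$$
\mathrm{SLOPE}(\mathrm{ATE})\ge\mathrm E_{Q_X}\int V\,dq_{F_X}\quad\text{for all }V\in\mathcal C .
$$
Take $V=V^*$ and apply (7).

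Finally, (7) for the MSM gives $e^{h(F)}\le2e\,M(F)$. So the middle term in (ii) is finite, and the equality case of Step 2 proves (iii). ∎

### B.2 Proof of Corollary 1

(a) If $F_x$ is symmetric about $\mu(x)$, then $(F_x,F_x^-)$ is additive with effect $2\mu(x)$. If $G=W\cdot F_x$, then $G^-=W(1-\cdot)\cdot F_x^-$, so $(G,G^-)$ is a permitted target. Theorem 1 gives the first inequality.

The bias of the ATE in this design is a difference of two biases of the mean. Hence $B_{\mathrm{ATE}}\le2B_{\mathrm{mean}}$, which gives the second inequality.

(b) The tilt of $F_x$ has Kullback–Leibler divergence $\gamma^2\sigma^2(x)\{1+o(1)\}/2$ from $F_x$. It therefore belongs to the Kullback–Leibler model with parameter $|\gamma|\sigma(x)\{1+o(1)\}$. For that model, $\nu=N(0,1/4)$ and $c=2/\sqrt{2\pi e}$. Apply (a) in each stratum, and then use $e^{h(F_x)}\le\sqrt{2\pi e}\,\sigma(x)$. ∎

## C Proofs for Section 4

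### C.1 Proof of Theorem 2

By Proposition 1, the ratio of SLOPEs at $F$ is $N(J)/\{A\,N(q_F)\}$. For $V\in\mathcal C$, Cauchy–Schwarz gives
$$
A\,N(q_F)\ge\int I_FJ'\int\frac V{I_F}\ge\Big(\int\sqrt{VJ'}\Big)^2 .
$$
This proves that $R(J)$ is at most the stated value.

For the converse, let $v$ range over positive Lipschitz functions on $[0,1]$. Let $F_v$ have quantile density $v(p)/\{p(1-p)\}$. Each $F_v$ has a positive density, finite Fisher information and exponential tails. Define
$$
\mathcal L(v,V)=\int\frac{vV}{p(1-p)}\,dp+\int\frac{p(1-p)}{v}\,dJ .
$$
This is convex in $v$, and it is affine and continuous in $V$ on the compact convex set $\mathcal C$. The minimax theorem of Fan (1953) for such functions gives
$$
\inf_v\max_V\mathcal L=\max_V\inf_v\mathcal L .
$$

On the left, $\max_V\mathcal L=N(q_{F_v})+A$. Optimizing over positive multiples of $v$ shows that the left side equals $2\inf_v\{A\,N(q_{F_v})\}^{1/2}$.

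On the right, $\mathcal L=\int v\,d\alpha+\int v^{-1}d\beta$ for the finite measures
$$
d\alpha=\frac{V\,dp}{p(1-p)},\qquad d\beta=p(1-p)\,dJ .
$$
The infimum over $v$ is $2\int\sqrt{d\alpha\,d\beta}=2\int\sqrt{VJ'}$. To see this, minimize pointwise subject to $1/K\le v\le K$. Approximate the minimizer in $L^1(\alpha+\beta)$ by Lipschitz functions with the same bounds, and let $K\to\infty$. This proves the formula for $R(J)$.

Next, for $V\in\mathcal C$,
$$
\Big(\int\sqrt{VJ'}\Big)^2\le\int VJ'\le\int V\,dJ\le N(J),
$$
so $R(J)\ge1$. Equality holds for $J=J^*$ and $V=V^*$.

Conversely, suppose $R(J)=1$, and scale $J$ so that $N(J)=1$. For a maximizing $V$, all three inequalities above are equalities. So $J$ is locally absolutely continuous and $J'=1/V$. Then $\int V^*/V\le N(J)=1$, and adding (6) gives
$$
\int\Big(\frac V{V^*}+\frac{V^*}V\Big)\le2 .
$$
This forces $V=V^*$. ∎

### C.2 Proof of Theorem 3

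In every model, Theorem 1 gives
$$
\mathrm{SLOPE}(T_{J^*})/c\le e^{h(F)}\le\mathrm{SLOPE}(\mathrm{ATE})/c .
$$
It remains to find one model in which the ATE attains the middle value and no calibrated $T$ does better.

Write $q=q_F$ and put
$$
w_\gamma(u)=\frac{f(q(u)-\gamma/2)}{f(q(u))}.
$$
Let $\mathcal W_\gamma$ consist of all pairs of weights that each have the same distribution as $w_\gamma$. Conditions 1 and 2 of Definition 1 hold by construction and by hypothesis.

By log-concavity, $w_\gamma$ is nondecreasing, so the sorted pair is $(w_\gamma,w_\gamma(1-\cdot))$. By symmetry, this pair shifts the two arms by $\gamma/2$ and $-\gamma/2$. Hence every calibrated $T$ has $\mathrm{SLOPE}(T)\ge1$.

The displacement of the sorted pair is
$$
\{F(q+\gamma/2)-F(q-\gamma/2)\}/\gamma ,
$$
which tends to $I_F$. So condition 3 holds, $\mathcal C=\{I_F\}$ and $c=e^{-h(F)}$. Log-concave laws have exponential tails, so Proposition 1(a) gives $\mathrm{SLOPE}(\mathrm{ATE})=\int I_F\,dq=1$. ∎

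### C.3 Proof of Corollary 2

Choose $\lambda$ so that $\lambda\|J\|_2=b$. This is possible because $\lambda\|J\|_2$ is continuous in $\lambda$, tends to $0$ as $\lambda\downarrow0$, and tends to $\infty$ as $\lambda\to\infty$. If $b=0$, take $\lambda=0$.

Let $\varphi$ be the stated density, so that $-\varphi'(y)=(a\,\mathrm{sign}(y)+\lambda y)\varphi(y)$. Integrating this identity gives
$$
V(p):=\frac1{J'(p)}=a\,m(p)+\lambda\int_p^1J .
$$
Integrating it against $y$ gives $a\|J\|_1+b\|J\|_2=1$. By Cauchy–Schwarz, applied twice,
$$
\Big(\int I_F\,dJ\Big)^{-1}\le\int\frac V{I_F}\le\int V\,dq_F
=aM(F)+\lambda\int Jq_F\le aM(F)+b\,\sigma(F).\qquad∎
$$

## D Proofs for Section 5

Let $\Gamma=e^\gamma$ and $k(p)=\min\{\Gamma p,\ 1-(1-p)/\Gamma\}$, so that $k^{-1}(p)=1-k(1-p)$. Every law $G$ that the MSM permits around $F$ satisfies
$$
k^{-1}\circ F\le G\le k\circ F .
$$
Both bounds are attained by two-valued weights, as in Dorn and Guo (2023).

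Let $\Lambda$ be the standard Laplace c.d.f., so that $\Lambda'(z)=m(\Lambda(z))=e^{-|z|}/2$.

### D.1 Proof of Theorem 4

Both $k(p)-p$ and $p-k^{-1}(p)$ lie between $(1-1/\Gamma)\,m(p)$ and $(\Gamma-1)\,m(p)$. Integrating over the outcome shows that $\mathrm{SLOPE}(\mathrm{ATE})=M(F_0)+M(F_1)$.

**Step 1: a violation is bounded by a translation.** Put $t=2\log\{(1+\Gamma)/2\}$, which is at least $\gamma$. The difference $\Lambda^{-1}(k(p))-\Lambda^{-1}(p)$ equals

- $\gamma$, for $p\le1/(2\Gamma)$ or $p\ge\frac12$;
- $-\log\{4p(1-\Gamma p)\}$, for $1/(2\Gamma)\le p\le1/(1+\Gamma)$;
- $\gamma-\log\{4p(1-p)\}$, for $1/(1+\Gamma)\le p\le\frac12$.

Its maximum is $t$, attained at $p=1/(1+\Gamma)$. By symmetry, for $a=0,1$,
$$
q_{F_a}(\Lambda(z-t))\le q_{G_a}(\Lambda(z))\le q_{F_a}(\Lambda(z+t)).
\tag{8}
$$

**Step 2: the cost of a translation.** The normalizing constant of the density of $(U_0,U_1)$ is $\omega=4\log2$. Put $Z_a=\Lambda^{-1}(U_a)$. The pair $\big((Z_0+Z_1)/2,\ (Z_1-Z_0)/2\big)$ has density
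$$
\frac1{\omega\,(e^{|s-d|}+e^{|s+d|})}\quad\text{at }(s,d).
$$
For fixed $s$, this is even and unimodal in $d$, with maximum $e^{-|s|}/(2\omega)$.

Translating an even unimodal integrable function by $t$ changes its integral over any set by at most $t$ times its maximum. Integrating over $s$, we find that replacing $(Z_0,Z_1)$ by $(Z_0\mp t,Z_1\pm t)$ changes the probability of any event by at most $t/\omega$.

Let $\Xi=q_{F_1}(U_1)-q_{F_0}(U_0)$, $\theta_0=T^\dagger(F_1,F_0)$ and $\theta_1=T^\dagger(G_1,G_0)$. Since $\theta_1$ is a median in the target, (8) implies
$$
\Pr(\Xi\ge\theta_1)\ge\tfrac12-t/\omega,\qquad \Pr(\Xi\le\theta_1)\ge\tfrac12-t/\omega .
$$
The variable $\Xi$ has a density and median $\theta_0$. So it falls between $\theta_0$ and $\theta_1$ with probability at most $t/\omega$.

**Step 3: the density of $\Xi$.** The density of $\Xi$ at $\theta$ is
$$
\frac1\omega\int_{\mathbb R}\frac{f_0(y)f_1(y+\theta)}{m(F_0(y))+m(F_1(y+\theta))}\,dy
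\ \ge\ \frac{\rho(\theta)^2}{\omega\{M(F_0)+M(F_1)\}},
$$
where the inequality is Cauchy–Schwarz. Combining this with Step 2 proves the integral bound.

Finally, $\rho$ is continuous because translation is continuous in $L^2$, and $t/\gamma\to1$ as $\gamma\downarrow0$. This gives the bound on the SLOPE. ∎

### D.2 Proof of Theorem 5

**Part (a).** Put $\phi_t(p)=\Lambda(\Lambda^{-1}(p)+t)$. Then
$$
\phi_{t+s}=\phi_s\circ\phi_t,\qquad \partial_t\phi_t=m(\phi_t),\qquad e^{-|s|}\le\phi_s'\le e^{|s|}.
$$
Fix $(F_1,F_0)$, and consider the path
$$
G_{1,t}=\phi_{-t}\circ F_1,\qquad G_{0,t}=\phi_t\circ F_0 .
$$
The pair at time $t+s$ is a permitted target for the pair at time $t$, with $\gamma=|s|$.

Along the path, the ATE has the continuous derivative $M(G_{1,t})+M(G_{0,t})$. By Theorem 4, this is exactly its SLOPE at the current pair. The hypothesis then makes $T-\mathrm{ATE}$ a continuous function of $t$ with nonpositive upper Dini derivative. It is therefore nonincreasing.

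As $t\to\pm\infty$, each arm converges to a point mass at an endpoint of its support. So $T-\mathrm{ATE}$ tends to $0$ at both ends. It thus vanishes identically, and in particular at $t=0$.

**Part (b).** Let $(G_1,G_0)$ be a continuity point of $T$. Shifting $G_1$ changes $T$ and the ATE equally and preserves continuity. We may therefore assume that the support of $G_1$ lies strictly to the right of that of $G_0$.

Let $K$ be the uniform law on an interval between the supports. Consider the additive design in which both arms have law
$$
F=\frac{G_0+(\Gamma-1)K+G_1}{\Gamma+1}.
$$
The ATE attains its worst-case bias at the target $(k^{-1}\circ F,\ k\circ F)$. Since $T(F,F)=0$, the hypothesis gives $T\le\mathrm{ATE}$ at this target.

The law $k^{-1}\circ F$ gives weight $\Gamma/(\Gamma+1)$ to $G_1$, and $k\circ F$ gives the same weight to $G_0$. As $\Gamma\to\infty$, this target converges to $(G_1,G_0)$ in total variation, within a fixed compact set. Hence $T\le\mathrm{ATE}$ at $(G_1,G_0)$.

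Shifting $G_1$ to the left of $G_0$ and using the opposite extreme target gives the reverse inequality. ∎
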